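# Estimation-Free Sampling Is a Diffusion Model in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation-free sampling (EFS) spreads data over a ball by Coulomb repulsion and generates by reversing this motion. It uses neither noise nor a score function. *What does it compute when the dimension is large?* We prove that, in the mean-field regime, **EFS becomes a diffusion model**. As $d\to\infty$, its forward process approaches Gaussian noising with an explicit schedule, uniformly in time, if and only if the noised data have the asymptotic equipartition property. All log-concave data qualify. If the Fisher information per coordinate is also bounded, the trajectories of EFS approach those of the probability flow ODE. The key step is a new inequality for the Coulomb field, derived from the Blaschke–Santaló inequality. It also shows that, for arbitrary bounded densities, the Coulomb flow contracts the squared Wasserstein distance up to an error $O(\log d/d)$.

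## 1 Introduction

Can two generative methods built on different principles assign the same latent code to the same data point? Daneshmand and Soleymani [1] introduced EFS as an alternative to diffusion models. Both methods reverse a Wasserstein gradient flow. Diffusion models use the entropy, and their velocity is the score. EFS uses a Coulomb energy, and its velocity is a long-range force. The Coulomb exponent is $d-2$, so the interaction changes with the dimension. In [1] this dependence appears as a numerical obstacle. We ask whether it has a limit.

It does, and the limit is the diffusion model. We identify the noise schedule that EFS follows and characterize the data for which it follows this schedule. We then show that the two methods move individual points in the same way. No symmetry or independence of the data is assumed. All results concern the population flows, that is, the regime of infinitely many particles.

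## 2 Method

Let $d\ge3$. Let $\omega_d$ be the volume of the unit ball and put $\lambda=dx/\omega_d$. Write $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $M(\mu)=\int|x|^2d\mu$. A data law $\mu_0$ is *admissible* if it has mean zero, finite second moment and a bounded density. It is *standardized* if, in addition, $M(\mu_0)=1$. We run two flows from the same point $X_0\sim\mu_0$.

*(1) The EFS flow.* The potential of [1] with exponent $d-2$ is $W(z)=\frac12|z|^2+\frac1{d-2}|z|^{2-d}$. With $K(z)=z/|z|^d$, the mean-field forward dynamics is
$$\dot x_t=-\nabla W*\mu_t(x_t)=-x_t+K*\mu_t(x_t),\qquad \mu_t=\mathrm{Law}(x_t),\quad x_0=X_0. \tag{1}$$
We have $x_t=\Phi_t(X_0)$ for a homeomorphism $\Phi_t$ of $\mathbb R^d$ (Appendix A). The EFS generator is $\Phi_t^{-1}$.

*(2) The diffusion flow.* Let $Z\sim N(0,I/d)$ be independent of $X_0$, and let $\sigma_\tau$ be the density of $X_0+\sqrt\tau Z$. The probability flow ODE [2] is
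$$\dot Y_\tau=-\tfrac1{2d}\nabla\log\sigma_\tau(Y_\tau),\qquad Y_\tau\sim\sigma_\tau,\quad Y_0=X_0. \tag{2}$$

*(3) The schedule.* With $h$ denoting differential entropy, set
$$\tau_t=\inf\big\{\tau>0:\ e^{h(\sigma_\tau)}\ge\omega_d(e^{dt}-1)\big\},\qquad y_t=e^{-t}Y_{\tau_t},\qquad \nu_t=\mathrm{Law}(y_t). \tag{3}$$
Thus $\nu_t$ is the law of $e^{-t}X_0$ plus the least Gaussian noise that raises its entropy to that of a set of volume $\omega_d(1-e^{-dt})$. The diffusion generator $G_t$ solves (2) backward and sends $y_t$ to $X_0$.

The forces in (1) and (2) cannot be compared pointwise, since $\mu_t$ need not have a score. We compare how they act on optimal transport maps. Define
$$\mathcal E(\rho)=\iint\frac{d\rho(x)\,d\rho(y)}{|x-y|^{d-2}},\qquad \varepsilon_d=\frac{8\log(2d)}{d-2},\qquad H(\alpha)=\alpha\log\frac{e^2}{\alpha}.$$
The function $H$ increases from $0$ to $2$ on $[0,1]$.

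**Proposition 1.** *Let $\rho,\sigma$ be absolutely continuous probability measures with finite second moments, and let $T$ be the optimal map from $\rho$ to $\sigma$. Let $r,a>0$, assume $\rho\le r^{-d}\lambda$, and put $\alpha=\sigma\{d\sigma/d\lambda>a^{-d}\}$. Then*
$$2\int T\cdot(K*\rho)\,d\rho\ \ge\ \frac ar\Big[\mathcal E(\rho)-r^{2-d}\big(\varepsilon_d+2H(\alpha)\big)\Big].$$

For the dilation $T(x)=ax/r$, the left side equals $\frac ar\mathcal E(\rho)$. So in high dimension, every optimal map onto a law with density at most $a^{-d}$ is almost as expansive for the Coulomb field as this dilation.

## 3 Theory

Below, $\mathcal W_2$ is the Wasserstein-2 distance, $C$ is an absolute constant, and $C_\Lambda$ depends only on $\Lambda$. Proofs are in the appendix.

### 3.1 Forward Transport of Arbitrary Data

The first consequence of Proposition 1 is a stability estimate that improves with the dimension. It does not depend on the size of the initial densities.

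**Theorem 2.** *(a) For any admissible $\mu_0,\mu_0'$ and all $t\ge0$,*
$$\mathcal W_2^2(\mu_t,\mu_t')\le e^{-2t}\,\mathcal W_2^2(\mu_0,\mu_0')+\varepsilon_d .$$
*(b) Let $\mu_0\le\lambda$ be admissible. Let $\bar\mu_t$ be the Wasserstein gradient flow of $\frac12M$ under the constraint $\bar\mu\le\lambda$, started at $\mu_0$. Then $\mathcal W_2^2(\mu_t,\bar\mu_t)\le\varepsilon_d/2$ for all $t\ge0$.*

The rate in (a) is that of the Ornstein–Uhlenbeck semigroup. The flow in (b) is the congested crowd model of [3]. Thus, in high dimension, Coulomb repulsion acts as a hard bound on the density. Any admissible law satisfies $\mu_0\le\lambda$ after a dilation.

### 3.2 Forward Transport as Gaussian Noising

EFS constrains the density at every point. The schedule (3) constrains only the average of the log-density. This suggests that the two agree when the log-density per coordinate concentrates. Define
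$$\mathcal D(\tau)=\frac1d\,\mathbb E\big|\log\sigma_\tau(Y_\tau)+h(\sigma_\tau)\big|.$$
A sequence of data laws indexed by $d$ has the *asymptotic equipartition property* (AEP) if $\mathcal D(\tau)\to0$ for every fixed $\tau>0$.

**Theorem 3.** *For standardized data, let $\eta_d=\sup_{t\ge0}\mathcal W_2(\mu_t,\nu_t)$.*

*(a) $\eta_d\to0$ as $d\to\infty$ if and only if the AEP holds.*

*(b) If $\mu_0$ is log-concave, then $\eta_d^2\le C\sqrt{\log d/d}$.*

### 3.3 Latent Codes and Backward Transport

Two flows with the same marginals can move points very differently. This does not happen here. Both $x_t$ and $y_t$ converge in $L^2$ as $t\to\infty$ (Lemma 6). The limit $x_\infty$ is uniform on the unit ball, and $y_\infty$ is Gaussian. They are the two latent codes of $X_0$.

Let $\mathcal I$ denote Fisher information. The bound $\mathcal I(\mu_0)\le\Lambda d^2$ says that $\sqrt d\,X_0$ has Fisher information at most $\Lambda$ per coordinate.

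**Theorem 4.** *Let $\mu_0$ be standardized with $\mathcal I(\mu_0)\le\Lambda d^2$. If $\max(\eta_d,1/d)\le\eta\le1/2$, then*
$$\sup_{0\le t\le\infty}\|x_t-y_t\|\le C_\Lambda\,\eta^{1/5}\log(1/\eta).$$
*Consequently, for sequences with bounded $\Lambda$, the AEP holds if and only if $\sup_t\|x_t-y_t\|\to0$.*

For scale, both codes have norm close to $1$, and independent codes would be at distance close to $\sqrt2$.

**Corollary 5.** *For a latent variable $\xi\sim\mu_t$,*
$$\|\Phi_t^{-1}(\xi)-G_t(\xi)\|\le\mathrm{Lip}(G_t)\,\|x_t-y_t\|.$$
*In particular, let $\mu_0=e^{-dV}dx$ be standardized with $\Lambda^{-1}I\preceq\nabla^2V\preceq\Lambda I$. Then for every finite $t$,*
$$\|\Phi_t^{-1}(\xi)-G_t(\xi)\|\le C_\Lambda\, d^{-1/20}\log^2d .$$

By Lemma 6, $\mu_t$ tends to the uniform law on the ball in total variation. So for long horizons the same conclusion holds in probability when $\xi$ is drawn from the ball. For such data, **EFS and the diffusion model turn the same seed into almost the same sample.**

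## 4 Examples

**Independent coordinates.** Let $X_0=d^{-1/2}(\xi_1,\dots,\xi_d)$. The $\xi_i$ are i.i.d. with a fixed density $q$ of mean zero, variance one and finite Fisher information. The AEP is the law of large numbers. The flow (2) acts monotonically on each coordinate. Theorem 4, Lemma 6 and permutation symmetry give
$$\mathbb E\big|\sqrt d\,x_{\infty,1}-g(\xi_1)\big|^2\to0,$$
where $g$ is the increasing map from $q$ to $N(0,1)$. Although its interaction is rotation invariant, EFS Gaussianizes the data coordinate by coordinate.

**Gaussian mixtures and noisy manifolds.** Let $X_0=S+\sqrt v\,Z'$ be standardized. Here $v>0$ is fixed and $Z'\sim N(0,I/d)$ is independent of $S$. Suppose that, for each fixed $\epsilon>0$, the support of $S$ is covered by $N_\epsilon=e^{o(d)}$ balls of radius $\epsilon$. Then $\mathcal I(\mu_0)\le d^2/v$, and the AEP holds.

To see this, put $Y=S+\sqrt{v+\tau}\,Z'$ and let $p$ be the density of $Y-S$. The variable $i=\log(p(Y-S)/\sigma_\tau(Y))$ has mean equal to the mutual information between $S$ and $Y$. Conditioning on a covering ball gives $\mathbb Ei\le\log N_\epsilon+d\epsilon^2/(2v)$. Also $\mathbb Ee^{-i}\le1$, so $\mathbb Ei_-\le1/e$. Since $\log p(Y-S)$ has variance $d/2$, we get $d\,\mathcal D(\tau)\le\sqrt{d/2}+2\,\mathbb Ei+1$. Let $d\to\infty$ and then $\epsilon\to0$.

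**Data for which no schedule works.** Let $\mu_0$ be the equal mixture of $N(0,vI/d)$ over $v\in\{\frac12,1,\frac32\}$, and let $F$ be the distribution function of $|X_0|$. Newton's theorem solves (1):
$$|x_t|^d=e^{-dt}|X_0|^d+(1-e^{-dt})F(|X_0|).$$
At $t=(\log2)/d$, the law of $|x_t|^2$ tends to $\frac23\delta_1+\frac13\delta_{3/2}$. Every limit law of $|a_dX_0+a_d'Z|^2$ is symmetric about its mean. Hence no combination of rescaling and isotropic Gaussian noise approximates $\mu_t$.

## 5 Related works

**Electrostatics and diffusion.** The closest result is for PFGM++ [4, Theorem 4.1]. There, fixed charges are embedded in a space with $D$ auxiliary dimensions, and the field lines become diffusion trajectories as $D\to\infty$. That field is linear in the data, and the limit follows from convergence of an explicit kernel to a Gaussian. In EFS the charges move, the equation is nonlinear, and no dimensions are added. Its limit depends on the data, as the last example shows.

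Lai et al. [5] show that kernel drifting updates align with score updates in high dimension. Agazzi et al. [6] obtain the heat equation from singular nonlocal transport in fixed dimension as a bandwidth vanishes. The Coulomb kernel has no bandwidth, and our comparison covers whole trajectories for all time.

**Stability of Coulomb flows.** Well-posedness, the density bound and convergence to the ball are established in [7, 8]. The Wasserstein estimates we know for general bounded densities rest on the log-Lipschitz regularity of the field, following Loeper [9]; see [7, 10]. Their constants depend on the dimension and the density bound, and they deteriorate with time. Theorem 2(a) has the exact rate $e^{-2t}$ for all time, at the price of an additive error that vanishes with the dimension.

**Convexity and information.** We use the functional affine isoperimetric inequality of Caglar et al. [11], which follows from Ball's functional Blaschke–Santaló inequality. Concentration of information for log-concave laws is due to Bobkov and Madiman [12], and we use the sharp form in [13]. The necessity of the AEP uses an idea of Polyanskiy and Wu [14]: smoothed log-densities are stable under transport. The proof of Theorem 4 matches kinetic energies, in the spirit of Sandier and Serfaty [15]. The Lipschitz bound on $G_t$ is the argument of Kim and Milman [16].

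## 6 Future works

**Sharp rates.** We do not expect our exponents to be optimal. Comparing the standard deviations of $|x_\infty|$ and $|y_\infty|$ shows that $\eta_d^2$ is at least of order $1/d$. Our errors are also averaged over coordinates, so they do not control a few distinguished directions.

**Finite samples.** We let the number of particles tend to infinity before the dimension. The joint limit is open.

**Other exponents.** Our proofs use a density bound specific to the Coulomb case. We do not know the high-dimensional limit for the exponents in [1] whose equilibrium is a sphere.

# Appendix

## A Preliminaries

**Optimal transport.** The optimal map between absolutely continuous $\rho$ and $\sigma$ is $T=\nabla\psi$ with $\psi$ convex. Its inverse is $\nabla\psi^*$. The densities satisfy $\rho=(\sigma\circ T)\det\nabla^2\psi$ at $\rho$-almost every point, where $\nabla^2$ is the Alexandrov Hessian [18]. If two Lipschitz curves $\rho,\sigma$ move with velocity fields $u,u'$, then at almost every time
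$$\big(\mathcal W_2^2(\rho,\sigma)\big)'\le2\int(x-\nabla\psi)\cdot u\,d\rho+2\int(y-\nabla\psi^*)\cdot u'\,d\sigma. \tag{4}$$
This follows by moving the optimal coupling with the two flows.

**Rearrangement.** Let $\rho\le\lambda$ be a probability measure and let $\rho(A)=\alpha$. Then
$$M(\rho)\ge\frac d{d+2},\qquad \mathcal E(\rho)\le\frac{2d}{d+2},\qquad \int_A\int\frac{d\rho(y)\,d\rho(x)}{|x-y|^{d-2}}\le H(\alpha). \tag{5}$$
The first bound is the bathtub principle, with equality only for the unit ball. For the others, Riesz's rearrangement inequality and the bathtub principle replace $\rho$ and $\rho|_A$ by $\lambda$ restricted to centered balls of masses $1$ and $\alpha$. Inside the unit ball, its potential is $1+\frac{d-2}2(1-|x|^2)\le1-\log|x|^d$. Integration gives (5).

**The free Coulomb flow.** Put
$$r=(e^{dt}-1)^{1/d},\qquad X_r=e^tx_t,\qquad\rho_r=\mathrm{Law}(X_r).$$
Then $\max(1,r^2)\le e^{2t}\le1+r^2$, and (1) becomes $dX_r/dr=r^{d-1}K*\rho_r(X_r)$. In the time $s=\omega_dr^d$, the density solves $\partial_s\rho=\mathrm{div}(\rho\nabla(-\Delta)^{-1}\rho)$.

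By [7, Theorems 3.1, 4.1, 5.1 and Lemma 4.1], bounded initial data give a unique bounded solution. Its velocity is bounded and log-Lipschitz, the solution is carried by the resulting flow of homeomorphisms, and
$$\rho_r\le\big(r^d+\|d\mu_0/d\lambda\|_\infty^{-1}\big)^{-1}\lambda\le r^{-d}\lambda. \tag{6}$$

Symmetrization gives $2\int x\cdot K*\rho\,d\rho=\mathcal E(\rho)$. Let $\theta(r)=M(\rho_r)-M(\mu_0)$. By (5) and scaling,
$$\frac{d\theta}{dr}=r^{d-1}\mathcal E(\rho_r)\le\frac{2d}{d+2}\,r,\qquad \theta(r)\le\frac d{d+2}\,r^2\le M(\rho_r). \tag{7}$$
The potential $\phi_r=|\cdot|^{2-d}*\rho_r$ has the bounded, jointly continuous gradient $-(d-2)K*\rho_r$. Since $\mathcal E(\rho_{r'})-\mathcal E(\rho_r)=\int(\phi_r+\phi_{r'})\,d(\rho_{r'}-\rho_r)$, we get
$$\frac d{dr}\mathcal E(\rho_r)=-2(d-2)\,r^{d-1}\int|K*\rho_r|^2d\rho_r. \tag{8}$$

**The heat flow.** For standardized data, define
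$$\ell_\tau=-\frac1d\log(\omega_d\sigma_\tau),\qquad\log b(\tau)=\int\ell_\tau\,d\sigma_\tau,\qquad J(\tau)=\int|\nabla\ell_\tau|^2d\sigma_\tau .$$
Thus $b(\tau)$ is the radius of the ball with the same entropy as $\sigma_\tau$, and $\dot Y_\tau=\frac12\nabla\ell_\tau(Y_\tau)$. Let $\gamma_d=2\pi e/(d\,\omega_d^{2/d})$. Stirling's formula gives $1\le\gamma_d\le3$ and $\gamma_d\to1$. We use the standard facts
$$\nabla^2\ell_\tau\preceq\frac I\tau,\qquad(\log b)'=\frac J2=2\|\dot Y\|^2,\qquad J\le\frac1\tau,\qquad\gamma_d\tau\le b^2\le\gamma_d(1+\tau). \tag{9}$$
The first holds because $I/\tau-\nabla^2\ell_\tau$ is a positive multiple of a posterior covariance. The second is de Bruijn's identity. The rest follow because convolution decreases Fisher information and increases entropy, and because Gaussians maximize entropy at a given second moment.

The function $J$ is nonincreasing. If $\mathcal I(\mu_0)\le\Lambda d^2$, then $\Lambda\ge1$ by the Cramér–Rao bound, and Stam's inequality gives
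$$J(\tau)\le(\Lambda^{-1}+\tau)^{-1}\le\Lambda/(1+\tau). \tag{10}$$

To construct $Y$, start from $Y_1\sim\sigma_1$ and solve the smooth ODE (2) in both directions. Since $\int_0^1\sqrt J<\infty$, the limit $Y_0$ exists almost surely and in $L^2$. We take it as $X_0$.

Write $\tau(r)$ for $\tau_t$, and put $b(0)=b(0+)$. By (3) and (9),
$$b(\tau(r))\ge r,\ \text{ with equality if }\tau(r)>0;\qquad\tau(r)\le r^2\le3(1+\tau(r)). \tag{11}$$

**Lemma 6.** *For standardized data and $1\le t\le t'$,*
$$\|x_{t'}-x_t\|+\|y_{t'}-y_t\|\le Ce^{-t}.$$
*Moreover, $y_\infty\sim N(0,I/(d\gamma_d))$, and $\mu_t$ tends to the uniform law on the unit ball in total variation.*

*Proof.* Let $\mathcal F=\frac12M+\frac1{2(d-2)}\mathcal E$. The computation behind (8) gives $\frac d{dt}\mathcal F(\mu_t)=-\|\dot x_t\|^2$. It is classical that the uniform law on the unit ball minimizes $\mathcal F$. For that law, $M=\frac d{d+2}$ and $\mathcal E=\frac{2d}{d+2}$. By (7),
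$$M(\mu_t)\le e^{-2t}+\tfrac d{d+2},\qquad\mathcal E(\mu_t)\le\tfrac{2d}{d+2}(1-e^{-dt})^{-1}.$$
Hence $\int_t^\infty\|\dot x\|^2\le Ce^{-2t}$ for $t\ge1$. Apply Cauchy–Schwarz on unit intervals and sum to get the bound for $x$.

The limit law satisfies $\mu_\infty\le\lambda$ and $M(\mu_\infty)\le\frac d{d+2}$, so it is uniform on the ball. Weak convergence and $\mu_t\le(1-e^{-dt})^{-1}\lambda$ give convergence in total variation.

For $y$, put $U_\tau=Y_\tau/\sqrt{1+\tau}$. Since $\mathbb E\,Y\cdot\dot Y=\frac12$,
$$\|\dot U_\tau\|^2=\frac1{4(1+\tau)}\Big(J-\frac1{1+\tau}\Big)\le\frac1{4\tau^3}.$$
For $t\ge1$, (11) gives $\tau_t\ge(e^{2t}-4)/3>0$. So $b(\tau_t)=r$, and (9) gives $|1+\tau_t-e^{2t}/\gamma_d|\le1$. The claims follow from $y_t=e^{-t}\sqrt{1+\tau_t}\,U_{\tau_t}$. ∎

## B Proof of Proposition 1

We use the following case of [11, Corollary 3]. For an even convex function $\Psi:\mathbb R^d\to(-\infty,\infty]$,
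$$\int e^{-z\cdot\nabla\Psi(z)/2}\sqrt{\det\nabla^2\Psi(z)}\,dz\le(2\pi)^{d/2}, \tag{12}$$
where the integral is over the interior of its domain. If $e^{-\Psi}$ is not integrable, add $\epsilon|z|^2$ to $\Psi$ and use Fatou's lemma.

Let $p_v$ be the density of $N(0,vI)$. For a convex $\psi$, put
$$Q(x,y)=(x-y)\cdot(\nabla\psi(x)-\nabla\psi(y))\ge0.$$

**Lemma 7.** *Let $f$ be integrable and vanish outside the interior of the domain of $\psi$. Assume $0\le f\le\min(1,\det\nabla^2\psi)$ almost everywhere in that interior. Then for all $v>0$,*
$$\iint f(x)f(y)\exp\Big(-\frac{|x-y|^2+Q(x,y)}{4v}\Big)dx\,dy\le(2\pi v)^{d/2}\int f .$$

*Proof.* Write $x=m+z/2$ and $y=m-z/2$, so that $dx\,dy=dm\,dz$. For fixed $m$, the function $\Psi(z)=2\psi(x)+2\psi(y)$ is even and convex. It satisfies $z\cdot\nabla\Psi=Q$ and $\nabla^2\Psi=\frac12(\nabla^2\psi(x)+\nabla^2\psi(y))$. By concavity of $\log\det$,
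$$\sqrt{\det\nabla^2\Psi}\ge(f(x)f(y))^{1/4}\ge f(x)f(y).$$
Applying (12) to $\Psi/v$ gives $\int f(x)f(y)e^{-Q/2v}dz\le(2\pi v)^{d/2}$.

Set $F(m)=\int f(x)f(y)p_v(z)\,dz$. By Cauchy–Schwarz in $z$, the integral in the lemma is at most $(2\pi v)^{d/2}\int\sqrt F\,dm$. The identity
$$p_v(z)\,p_{v/4}(w-m)=p_{v/2}(w-x)\,p_{v/2}(w-y)$$
shows that $F*p_{v/4}=(f*p_{v/2})^2$. By Jensen's inequality,
$$\int\sqrt F=\int\sqrt F*p_{v/4}\le\int\sqrt{F*p_{v/4}}=\int f.\qquad∎$$

*Proof of Proposition 1.* Dilating $\rho$ and $\sigma$ separately, we may assume $r=a=1$. Write $T=\nabla\psi$ and define
$$q=\frac{Q}{|x-y|^2},\qquad d\Pi=\frac{d\rho(x)\,d\rho(y)}{|x-y|^{d-2}}.$$
The total mass of $\Pi$ is $\mathcal E(\rho)\le2$. Since $|K|*\rho$ is bounded, we may symmetrize:
$$2\int T\cdot K*\rho\,d\rho=\int q\,d\Pi\ge\mathcal E(\rho)-\int(1-q)_+\,d\Pi .$$

*Step I. Exceptional points.* Let $A=\{x:\frac{d\sigma}{d\lambda}(Tx)\le1\}$, so that $\rho(A^c)=\alpha$. By (5), the complement of $A\times A$ has $\Pi$-mass at most $2H(\alpha)$. By the Monge–Ampère equation, $f=\mathbf 1_A\,d\rho/d\lambda$ satisfies the hypotheses of Lemma 7. Also $\int f\le\omega_d$.

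*Step II. Contracted pairs are rare.* For $0<\delta\le\frac12$, let $B_\delta=(A\times A)\cap\{q\le1-2\delta\}$. On this set, $|x-y|^2+Q\le2(1-\delta)|x-y|^2$. Use Lemma 7 with $(1-\delta)v$ in place of $v$, and also the trivial bound $p_v\le(2\pi v)^{-d/2}$. This gives
$$\iint_{B_\delta}f(x)f(y)\,p_v(x-y)\,dx\,dy\le\omega_d\min\Big(1-\delta,\frac{v_0}v\Big)^{d/2},\qquad v_0=\frac{\omega_d^{2/d}}{2\pi}\le\frac ed .$$
Now $|z|^{2-d}=\frac12d(d-2)\,\omega_d\int_0^\infty p_v(z)\,dv$. Therefore
$$\Pi(B_\delta)\le\frac{d(d-2)}2\int_0^\infty\min\Big(1-\delta,\frac{v_0}v\Big)^{d/2}dv=\frac{d^2v_0}2(1-\delta)^{d/2-1}\le\frac{ed}2\,e^{-\delta(d-2)/2}.$$

*Step III. Integration over $\delta$.* We obtain
$$\int_{A\times A}(1-q)_+\,d\Pi=2\int_0^{1/2}\Pi(B_\delta)\,d\delta\le2\int_0^\infty\min\Big(2,\frac{ed}2e^{-\delta(d-2)/2}\Big)d\delta=\frac{8\log(e^2d/4)}{d-2}\le\varepsilon_d .$$
Together with Step I, this proves the proposition. ∎

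## C Proof of Theorem 2

(a) Both free flows are bounded by $r^{-d}\lambda$. Proposition 1 with $a=r$ and $\alpha=0$ gives
$$2r^{d-1}\int(x-T)\cdot K*\rho_r\,d\rho_r\le\varepsilon_dr.$$
The same bound holds with the two flows exchanged. By (4), $\mathcal W_2^2(\rho_r,\rho'_r)\le\mathcal W_2^2(\mu_0,\mu'_0)+\varepsilon_dr^2$. Multiply by $e^{-2t}$ and use $r\le e^t$.

(b) By (6), $\mu_t\le\lambda$ for all $t$. Fix $\sigma\le\lambda$ with finite second moment. Apply (4) to (1), and use Proposition 1 with $a=r=1$:
$$\frac d{dt}\mathcal W_2^2(\mu_t,\sigma)\le-2\int x\cdot(x-T)\,d\mu_t+\varepsilon_d=M(\sigma)-M(\mu_t)-\mathcal W_2^2(\mu_t,\sigma)+\varepsilon_d .$$
The constraint set is closed. It is convex along generalized geodesics, by concavity of $\det^{1/d}$. The functional $\frac12M$ is 1-convex along these curves. So $\bar\mu_t$ exists and satisfies the same differential inequality without $\varepsilon_d$ [17, Theorem 11.2.1]. Adding the two inequalities [17, Lemma 4.3.4] shows that $w=\mathcal W_2^2(\mu_t,\bar\mu_t)$ obeys $w'\le-2w+\varepsilon_d$. Since $w(0)=0$, we get $w\le\varepsilon_d/2$. ∎

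## D Proof of Theorem 3

*Step I. A comparison estimate.* Fix $\tau_0,\delta>0$ and define
$$\alpha(\tau)=\sigma_\tau\{\ell_\tau<\log b(\tau)-\delta\},\qquad\hat\tau(r)=\max(\tau(r),\tau_0),\qquad w(r)=\mathcal W_2^2(\rho_r,\sigma_{\hat\tau(r)}).$$
The function $\hat\tau$ is constant up to $r=b(\tau_0)$ and equals $b^{-1}(r)$ afterwards. Hence $w$ is locally Lipschitz, and $w(0)\le\tau_0$. Drop the indices, and let $\nabla\psi$ be the optimal map from $\rho$ to $\sigma$. By (4),
$$w'\le2r^{d-1}\int(x-\nabla\psi)\cdot K*\rho\,d\rho+\hat\tau'\int(y-\nabla\psi^*)\cdot\nabla\ell\,d\sigma .$$

We claim that the second term is nonpositive. Since $\sigma>0$, the function $\psi^*$ is finite everywhere, and its distributional Laplacian dominates $\mathrm{tr}\,\nabla^2\psi^*$. We may integrate by parts using cutoffs, because $\nabla\psi^*$ and $\nabla\ell$ lie in $L^2(\sigma)$. This gives
$$\int\nabla\psi^*\cdot\nabla\ell\,d\sigma\ge\frac1d\int\mathrm{tr}\,\nabla^2\psi^*\,d\sigma\ge\int(\det\nabla^2\psi^*)^{1/d}d\sigma\ge r\int e^{-\ell}d\sigma\ge\frac r{b(\hat\tau)} .$$
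The third inequality uses the Monge–Ampère equation and (6). The last is Jensen's inequality. Now $\int y\cdot\nabla\ell\,d\sigma=1$, and $b(\hat\tau)=r$ wherever $\hat\tau'\ne0$. The claim follows.

For the first term, apply Proposition 1 with $a=re^{-\delta}$. Since $b(\hat\tau)\ge r$, the exceptional mass is at most $\alpha(\hat\tau)$. Using (7),
$$w'\le r\big(2\delta+\varepsilon_d+2H(\alpha(\hat\tau))\big).$$
Integrate, and use $\mathcal W_2^2(\sigma_{\hat\tau(r)},\sigma_{\tau(r)})\le\tau_0$. The result is
$$\mathcal W_2^2(\mu_t,\nu_t)\le4\tau_0+2\delta+\varepsilon_d+4e^{-2t}\int_0^rH\big(\alpha(\hat\tau(s))\big)\,s\,ds. \tag{13}$$

*Step II. Log-concave data.* Each $\sigma_\tau$ is log-concave. For a log-concave density $p$ and $Y\sim p$, [13, Corollary 4.4] implies
$$\mathbb P\{-\log p(Y)\le h(p)-d\delta\}\le e^{-d\delta^2/2}.$$
Take $\delta=\sqrt{2\log d/d}$, so that $\alpha\le1/d$. Letting $\tau_0\to0$ in (13) proves (b).

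*Step III. The AEP is sufficient.* By Markov's inequality, $\alpha(\tau)\le\mathcal D(\tau)/\delta\to0$ for each $\tau>0$. Fix $t_1\ge1$, put $R=e^{t_1}$, and take $\tau_0\le1$. In the integral in (13), substitute $s=b(\tau)$ where $s>b(\tau_0)$. By (9), $bb'\le3(1+\tau)/(2\tau)$. So for $t\le t_1$, the integral is at most
$$R^2H(\alpha(\tau_0))+\int_{\tau_0}^{R^2}H(\alpha(\tau))\,\frac{3(1+\tau)}{2\tau}\,d\tau .$$
This tends to zero by dominated convergence. Lemma 6 handles $t\ge t_1$. Hence $\limsup_d\eta_d\le\sqrt{4\tau_0+2\delta}+Ce^{-t_1}$, which is arbitrarily small.

*Step IV. The AEP is necessary.* Fix $\tau>0$ and take $r=b(\tau)$, so that $\tau(r)=\tau$. Let $(X,Y)$ be an optimal coupling of $\rho_r$ and $\sigma_\tau$. By (11), $\|X-Y\|\le\eta_de^t\le\eta_d\sqrt{4+3\tau}$.

Since $\int e^{-d\ell_\tau}d\lambda=1$, (6) and Markov's inequality give $\mathbb P\{\ell_\tau(X)<\log r-\delta\}\le e^{-d\delta}$ for all $\delta>0$. Thus $\mathbb E(\log r-\ell_\tau(X))_+\le1/d$. By (9),
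$$\ell_\tau(X)-\ell_\tau(Y)\le\nabla\ell_\tau(Y)\cdot(X-Y)+\frac{|X-Y|^2}{2\tau}.$$
As $\mathbb E\,\ell_\tau(Y)=\log r$, we conclude that
$$\mathcal D(\tau)=2\,\mathbb E(\log r-\ell_\tau(Y))_+\le\frac2d+\frac{2\|X-Y\|}{\sqrt\tau}+\frac{\|X-Y\|^2}\tau .$$
The right side tends to zero if $\eta_d\to0$. ∎

## E Proof of Theorem 4

We show that the Coulomb flow spends almost the same kinetic energy as the probability flow. This forces both to be approximate solutions of one stable Euler scheme. In this section, $C$ may depend on $\Lambda$. Since $\|x_t\|^2,\|y_t\|^2\le2$, we may assume that $\eta$ is small in terms of $\Lambda$. Put
$$\kappa=\eta^{2/5},\qquad L=\log(1/\eta).$$

*Step I. A common clock.* By (7), $r\mapsto\theta(r)$ is an increasing bijection of $[0,\infty)$. From now on we index the free Coulomb flow by $\theta$, writing $X_\theta$ and $\rho_\theta$. Let $r$, $t$ and $\tau=\tau(r)$ be the values corresponding to $\theta$. By (7) and (11), the numbers $1+\theta$, $1+\tau$, $1+r^2$ and $e^{2t}$ are comparable up to absolute constants. Comparing second moments gives
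$$\big|\sqrt{1+\theta}-\sqrt{1+\tau}\big|\le\mathcal W_2(\rho_\theta,\sigma_\tau)\le C\eta\sqrt{1+\theta}.$$
In particular, $\tau>0$ whenever $\theta\ge\theta_*:=C_1\eta$, for a suitable constant $C_1$. By (9) and (10),
$$\|Y_\theta-Y_\tau\|+\mathcal W_2(\rho_\theta,\sigma_\theta)\le C\eta\sqrt{1+\theta},\qquad|\log b(\theta)-\log b(\tau)|\le C\eta. \tag{14}$$
With (11), this yields
$$\log r\le\log b(\theta)+C\eta\ \ \text{for }\theta>0,\qquad\log r\ge\log b(\theta)-C\eta\ \ \text{for }\theta\ge\theta_*. \tag{15}$$

*Step II. Kinetic energy.* Let $c(\theta)=(\mathcal E(\rho_\theta)/2)^{-1/(d-2)}$. In the new clock, $\dot X_\theta=K*\rho_\theta(X_\theta)/\mathcal E(\rho_\theta)$. So (7) and (8) give
$$(\log c)'=2\|\dot X_\theta\|^2,\qquad c\ge r\ge\sqrt\theta. \tag{16}$$

To bound $c$ from above, let $\bar\theta=\theta+\eta(1+\theta)$, and let $\bar r$ be the corresponding value of $r$. The energy is decreasing, so (7) gives $\eta(1+\theta)\le\mathcal E(\rho_\theta)\,\bar r^{\,d}/d$. Since $d\eta\ge1$ and $\bar r^2\le C(1+\theta)$, we get $c^{d-2}\le C\bar r^{\,d-2}$. By (15) and (10),
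$$\log c(\theta)\le\log\bar r+C/d\le\log b(\theta)+C\eta .$$
By (15) and (16), the matching lower bound holds for $\theta\ge\theta_*$. Cauchy–Schwarz now gives
$$\|X_{\theta'}-X_\theta\|^2\le(\theta'-\theta)\Big(\frac12\log\frac{b(\theta')}{b(\theta)}+C\eta\Big),\qquad\theta_*\le\theta\le\theta'. \tag{17}$$
By (9), the process $Y$ satisfies (17) for all $0\le\theta\le\theta'$, without the error term.

For $\theta\le\theta_*$ we have $c(\theta)\le C$ and $c(\theta/2)\ge\sqrt{\theta/2}$. So (16) gives $\|X_\theta-X_{\theta/2}\|^2\le C\theta\log(1/\theta)$. Summing dyadically, $\|X_\theta-X_0\|\le C\sqrt{\eta L}\le C\kappa$. Combining this with (17) and (10),
$$\|X_\theta-X_0\|+\|Y_\theta-X_0\|\le C\kappa\qquad\text{for }\theta\le\kappa. \tag{18}$$

*Step III. Both flows almost solve the same Euler scheme.* Let $\theta_k=\kappa(1+\kappa)^k$, and let $N$ be the first index with $\theta_N\ge1/\kappa$. Then $N\le CL/\kappa$. Write $\ell_k,\sigma_k,J_k$ for the values at $\theta_k$, and put $\beta_k=\log b(\theta_{k+1})-\log b(\theta_k)$. By (9),
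$$\tfrac12\kappa\theta_kJ_{k+1}\le\beta_k\le\tfrac12\kappa .$$
Let $\tilde X_k$ be the image of $X_{\theta_k}$ under the optimal map onto $\sigma_k$. By (14), and since $\eta=\kappa^{5/2}$,
$$\|\tilde X_k-X_{\theta_k}\|\le C\kappa^2\sqrt{\theta_k}. \tag{19}$$

Let $V_k$ stand for either $\tilde X_k$ or $Y_{\theta_k}$. In both cases $V_k\sim\sigma_k$. By (17) and (19), the increment $A_k=V_{k+1}-V_k$ satisfies
$$\|A_k\|^2\le\theta_k\big(\tfrac12\kappa\beta_k+C\kappa^3\big)\le C\kappa^2\theta_k. \tag{20}$$
The Hessian bound in (9) gives
$$\mathbb E\,\nabla\ell_k(V_k)\cdot A_k\ge\int\ell_k\,d\sigma_{k+1}-\int\ell_k\,d\sigma_k-\frac{\|A_k\|^2}{2\theta_k}\ge\beta_k-C\kappa^2 .$$
Here we used that $\int(\ell_k-\ell_{k+1})\,d\sigma_{k+1}=\frac1d\mathrm{KL}(\sigma_{k+1}\|\sigma_k)\ge0$.

Define the residual $R_k=A_k-\frac12\kappa\theta_k\nabla\ell_k(V_k)$. Expanding the square,
$$\frac{\|R_k\|^2}{\theta_k}\le-\frac{\kappa\beta_k}2+\frac{\kappa^2\theta_kJ_k}4+C\kappa^3\le\frac{\kappa^2}4\theta_k(J_k-J_{k+1})+C\kappa^3 .$$
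Summation by parts and $\theta_kJ_k\le1$ give $\sum_{k<N}\theta_k(J_k-J_{k+1})\le1+\kappa N\le CL$. Hence $\sum_{k<N}\|R_k\|^2/\theta_k\le C\kappa^2L$. By Cauchy–Schwarz,
$$\sum_{k<N}\frac{\|R_k\|}{\sqrt{\theta_k}}\le C\sqrt\kappa\,L. \tag{21}$$

*Step IV. Stability.* Let $e_k=\tilde X_k-Y_{\theta_k}$, and let $R_k^X,R_k^Y$ be the two residuals. By (9),
$$e_k\cdot\big(\nabla\ell_k(\tilde X_k)-\nabla\ell_k(Y_{\theta_k})\big)\le|e_k|^2/\theta_k .$$
Expand $\|e_{k+1}\|^2$ and use (20) for the quadratic term:
$$\|e_{k+1}\|^2\le(1+\kappa)\|e_k\|^2+2\|e_k\|\big(\|R^X_k\|+\|R^Y_k\|\big)+C\kappa^2\theta_k .$$
Divide by $\theta_{k+1}=(1+\kappa)\theta_k$ and sum. Let $\zeta=\max_{k\le N}\|e_k\|/\sqrt{\theta_k}$. By (18) and (19), $\|e_0\|^2/\theta_0\le C\kappa$. With (21),
$$\zeta^2\le C\kappa+C\zeta\sqrt\kappa\,L+C\kappa L,\qquad\text{so}\qquad\zeta\le C\sqrt\kappa\,L .$$

Using (17) between grid points, (18) before the first one, and (19), we obtain
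$$\|X_\theta-Y_\theta\|\le C\sqrt\kappa\,L\sqrt{1+\theta}\qquad\text{for }\theta\le\theta_N.$$
Replace $Y_\theta$ by $Y_\tau$ using (14), and multiply by $e^{-t}$. This gives $\|x_t-y_t\|\le C\sqrt\kappa\,L$ up to the time $t_N$ corresponding to $\theta_N$. Since $e^{-t_N}\le C\sqrt\kappa$, Lemma 6 extends the bound to all $t\le\infty$. Finally, $\sqrt\kappa=\eta^{1/5}$.

The last assertion of the theorem follows from this bound, Theorem 3(a), and $\eta_d\le\sup_t\|x_t-y_t\|$. ∎

## F Proof of Corollary 5

Realize $\xi$ as $x_t$. Then $\Phi_t^{-1}(\xi)=X_0=G_t(y_t)$, which gives the first inequality.

Now let $\mu_0=e^{-dV}dx$ be as in the statement. Integration by parts gives $\mathcal I(\mu_0)=d\int\Delta V\,d\mu_0\le\Lambda d^2$. Strong log-concavity is preserved under Gaussian convolution, in the form $\nabla^2\ell_\tau\succeq I/(\Lambda+\tau)$. Hence any two solutions of the ODE in (2) satisfy
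$$|Y_\tau-Y'_\tau|\ge\sqrt{1+\tau/\Lambda}\,|Y_0-Y'_0|.$$
Since $e^{2t}\le4+3\tau_t$, this gives $\mathrm{Lip}(G_t)\le2\sqrt\Lambda$. For large $d$, Theorem 3(b) lets us apply Theorem 4 with $\eta=C(\log d/d)^{1/4}$. For bounded $d$, use $\|x_t-y_t\|\le2\sqrt2$. ∎
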